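# On a Short Proof of the Cost Scaling Bound for Minimum Cost Network Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Bland and Jensen showed that a minimum cost flow problem with integer data, $n$ vertices and $\Lambda$-bit costs can be solved with at most $n\Lambda+1$ maximum flow computations. On a graph without multiple edges this gives $O(n^4\Lambda)$ arithmetic operations. We derive their result from one elementary lemma on reduced costs, keeping the flow feasible and the cost vector fixed. When the vertices are treated in a suitable order, the same lemma leads to acyclic subproblems, and maximum flows are not needed at all. The outcome is a short proof, from first principles, of the stronger bound $O(n^3(\Lambda+\log n))$. That bound is already known from the work of Goldberg and Tarjan; our contribution is the proof.

*Key words and phrases:* network flow, cost scaling, polynomial algorithm, blocking flow

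## Introduction

Cost scaling is one of the standard ways to solve minimum cost flow problems in polynomial time. Röck [10], and independently Bland and Jensen [2], obtained it by carrying the scaling idea of Edmonds and Karp [4] over from right-hand-sides to costs. The main theoretical result of [2] is that each bit of the costs requires at most $n$ maximum flow computations. With the $O(n^3)$ maximum flow algorithm of [9], the total work is $O(n^4\Lambda)$.

The proofs in [2] and [10] have three layers. The first is a sequence of problems with rounded costs. The second passes from one exact optimum to the next. The third is the maximum flow algorithm, with its minimum cuts and layered networks. Goldberg and Tarjan [8] later gave a more direct treatment. It works with infeasible flows, and needs a lemma limiting how far the dual variables can move before feasibility returns.

We prove the following statement, in which

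$$\text{minimize } ax \quad\text{subject to}\quad Ax=b,\quad l\le x\le u \tag{P}$$

is a minimum cost flow problem on a directed graph $G=(V,E)$.

**Theorem 0.1.** *Let $G$ have $n\ge2$ vertices and $m$ edges, with no loops or multiple edges. Let $a,b,l,u$ be integral, with $|a(e)|<2^\Lambda$ for every edge $e$, where $\Lambda\ge1$. One can find an optimal flow of (P) together with optimal integral vertex weights, or determine that (P) is infeasible, in either of the following ways:*

*(a) with at most $n\Lambda+1$ maximum flow computations, each on at most $n+2$ vertices and $O(m+n)$ edges, and $O(m+n)$ further operations for each of them;*

*(b) with $O(n^3(\Lambda+\log n))$ operations and no maximum flow subroutine.*

Part (a) is the bound of [2]. Part (b) implies the $O(n^4\Lambda)$ running time without appeal to any other algorithm.

Both parts rest on one observation. Call a vertex *clean* if no residual arc of very negative reduced cost enters it. There are two natural operations, one on the flow and one on the weights, and neither can spoil a clean vertex. One operation of each kind suffices to clean any suitably chosen vertex. After $n$ such steps the bound on the violation of optimality has been halved.

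Section 1 proves the observation. Sections 2 and 3, which are independent of each other, deduce (a) and (b). Section 4 is a supplement, giving a brief proof of the count for the particular perturbation routine of [2], in any base. Section 5 identifies what is borrowed from earlier work.

Our notation follows [2]. The column of $A$ for an edge $(i,j)$ has $-1$ in row $i$ and $+1$ in row $j$. Oppositely directed edges are allowed, and $m<n^2$. We assume that $l\le u$ and that the entries of $b$ sum to zero, since otherwise (P) is infeasible. An operation is an arithmetic operation or a comparison. All numbers that arise have length polynomial in the length of the input.

## 1. Pushes and Shifts

Fix a cost vector $c$, a feasible flow $x$, and vertex weights $y$. Each edge $e=(i,j)$ gives two *opposite arcs*:

- an arc $(i,j)$ with cost $c(e)$ and capacity $u(e)-x(e)$;
- an arc $(j,i)$ with cost $-c(e)$ and capacity $x(e)-l(e)$.

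Sending flow along these arcs raises or lowers $x(e)$, respectively. An arc is *residual* if its capacity is positive. The *reduced cost* $r$ of an arc is its cost, plus the weight of its tail, minus the weight of its head. Opposite arcs have opposite reduced costs.

If $c=a$ and every residual arc has $r\ge0$, we call $(x,y)$ an *optimal pair*. In that case every feasible $x'$ satisfies
$$a(x'-x)=(a-yA)(x'-x)\ge0,$$
because each term of the last sum is nonnegative.

We approach optimality through the condition

$$\text{every residual arc has } r>-2\delta, \tag{1.1}$$

where $\delta>0$. A residual arc is *cheap* if $r\le0$, and *bad* if $r\le-\delta$. A vertex is *clean* if it is the head of no bad arc. The two operations are these.

- A **push** sends a circulation along cheap arcs, within their capacities.
- A **shift** on a set $S\subseteq V$ subtracts $\delta$ from the weight of each vertex of $S$. It is permitted only when no cheap arc leaves $S$.

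Both keep $x$ feasible.

**Lemma 1.2.** *Suppose (1.1) holds. A push or a shift preserves (1.1) and creates no bad arc. After a shift on $S$, no bad arc enters $S$ from outside.*

*Proof.* A push changes no reduced cost. Any arc that it makes residual is opposite to a cheap arc, and so has $r\ge0$. A shift lowers $r$ by $\delta$ on arcs leaving $S$, raises $r$ by $\delta$ on arcs entering $S$, and changes nothing else. Residual arcs leaving $S$ had $r>0$, and those entering $S$ had $r>-2\delta$. Both kinds now have $r>-\delta$. ∎

Thus a clean vertex stays clean while $\delta$ is fixed. Once every vertex is clean, (1.1) holds with $\delta/2$ in place of $\delta$. It remains to see how to clean one vertex.

An initial feasible flow is obtained in the usual way. Put $d=b-Al$, and give the edges of $E$ bounds $[0,u-l]$ and cost $0$. Add a vertex $s$. If $d(v)<0$, add an edge $(s,v)$, and if $d(v)>0$, add an edge $(v,s)$. Each new edge has bounds $[0,|d(v)|]$ and cost $-1$. The *Phase I problem* asks for a minimum cost circulation in this network.

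The feasible flows of (P) are exactly the vectors $l+z|_E$, where $z$ is a feasible circulation saturating all the new edges. If such a $z$ exists, every Phase I optimum is one. The Phase I problem is an instance of (P) with $\Lambda=1$ in which the zero flow is feasible. It becomes a maximum flow problem when $s$ is split into a source and a sink.

## 2. One Maximum Flow per Vertex

To clean a vertex $v$, we push as much as possible through the bad arcs into $v$, and then shift on the set reachable from $v$. Figure 2.1 gives the algorithm, which starts from a feasible flow.

```
SET c = a; y = 0;
FOR δ = 2^(Λ-1), ..., 2, 1 and, for each δ, FOR every vertex v:
   1. Form the network of cheap arcs, and redirect the bad arcs
      into v to a new vertex t;
      find an integral maximum v-t flow z;
      identify t with v and PUSH z;
   2. SHIFT on the set S of vertices now reachable from v
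      along cheap arcs;
```

**Figure 2.1.** Scaling with maximum flows.

*Proof of Theorem 0.1(a).* One maximum flow settles Phase I. Condition (1.1) holds at the start, since $|a(e)|<2^\Lambda$. The shift in step 2 is permitted by the definition of $S$.

After step 1, no bad arc into $v$ has its tail in $S$. Otherwise a simple path of cheap arcs from $v$ to that tail, followed by the bad arc, would give an augmenting $v$-$t$ path for $z$. Indeed, each of these arcs is residual after the push, so either $z$ left it unsaturated or $z$ used its opposite. In the second case the opposite has $r\ge0$, and so was not redirected.

Hence every bad arc into $v$ enters $S$ from outside, and by Lemma 1.2 step 2 makes $v$ clean. So $n$ maximum flows clean all the vertices, and $\delta$ may be halved. After the pass with $\delta=1$, every residual arc has $r>-1$. Since $r$ is integral, $(x,y)$ is an optimal pair. ∎

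This completes the proof of the bound of [2]. The only property of maximum flows that we used is the evident one, that they admit no augmenting path.

## 3. Scaling Without Maximum Flows

We now reverse the two operations, shifting first and pushing second, and keep the graph of cheap arcs acyclic. If the vertex $v$ is chosen correctly, all the cheap cycles created by the shift pass through $v$. Such cycles can be removed greedily. The method is the blocking flow routine of Malhotra, Kumar and Maheshwari [9], whose proof we include.

**Lemma 3.1.** *Let $H$ be a loopless digraph with $n$ vertices, $O(n^2)$ arcs and positive integral capacities, in which every directed cycle passes through $v$. In $O(n^2)$ operations one can find an integral circulation, within the capacities, that saturates an arc of every directed cycle.*

*Proof.* Split $v$ into a source $s$ and a sink $t$. The result is acyclic, so we can order its vertices from $s$ to $t$ with all arcs going forward. We need an $s$-$t$ flow that saturates an arc of every $s$-$t$ path.

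The *throughput* of a vertex is the smaller of its total unused incoming capacity and its total unused outgoing capacity. At $s$ only the outgoing total counts, and at $t$ only the incoming total. Choose a vertex $w$ of least throughput $\alpha$. Send $\alpha$ units from $w$ to $t$, letting the vertices, in order, pass on all they receive. No vertex receives more than $\alpha$, so there is always room. Symmetrically, draw $\alpha$ units from $s$ to $w$, working backward. At each vertex fill the arcs one at a time, so that at most one is used without being saturated.

Now $w$ lies on no $s$-$t$ path of unsaturated arcs. Delete $w$, its arcs, and all saturated arcs. Repeat until $s$ or $t$ is deleted. No deletion destroys an unsaturated $s$-$t$ path, and none remains at the end, so the flow is as required.

There are at most $n$ rounds. With the capacity totals kept up to date, each takes $O(n)$ operations, plus $O(1)$ for each arc deleted. ∎

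We work with the costs $c(e)=(n+1)a(e)+\tfrac12$. The factor $n+1$ will let us round the final weights. The term $\tfrac12$ ensures that no reduced cost is zero when $y$ is integral. The opposite of a cheap arc then has $r>0$, so *a push creates no cheap arc*.

Number the vertices $1,\dots,n$, and put $M=(n+1)2^\Lambda$ and $L=\lceil\log_2(nM)\rceil$. Figure 3.1 gives the algorithm, again starting from a feasible flow.

```
SET y(i) = iM for every vertex i;
FOR δ = 2^(L-1), ..., 2, 1, WHILE some vertex is not clean:
   1. Order the vertices so that all cheap arcs go forward;
      let v be the last vertex that is not clean;
      SHIFT on the set S consisting of v and all later vertices;
   2. PUSH a circulation that saturates an arc of every
      cycle of cheap arcs;
```

**Figure 3.1.** Scaling with acyclic subproblems.

*Proof of Theorem 0.1(b).* Since $|c(e)|<M$, at the start every cheap arc $(i,j)$ has $i<j$, and every arc has $r>-nM$. So the cheap arcs form an acyclic graph, and (1.1) holds. We show that each iteration cleans $v$ and restores acyclicity.

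No cheap arc leaves $S$, so the shift is permitted. The bad arcs into $v$ come from earlier vertices, so $v$ becomes clean by Lemma 1.2. The other vertices of $S$ were already clean. Residual arcs entering them from outside $S$ therefore had $r>-\delta$, and now have $r>0$. Thus every cheap arc entering $S$ now ends at $v$.

Cheap arcs with both ends in $S$, or both ends outside $S$, still go forward. So every cheap cycle must enter $S$, and hence passes through $v$. Lemma 3.1 now carries out step 2. Since a push creates no cheap arc, no cheap cycle remains.

There are at most $n$ iterations for each $\delta$, and each takes $O(n^2)$ operations. The total is $O(n^3L)=O(n^3(\Lambda+\log n))$.

At the end every residual arc has $r>-1$, hence $r\ge-\tfrac12$. If a residual arc $(i,j)$ has cost $\gamma$ with respect to $a$, it follows that
$$(n+1)\gamma+y(i)\ \ge\ y(j)-1 .$$
The $n$ weights miss some residue class modulo $n+1$. By adding the same integer to all of them, we may assume that none is divisible by $n+1$. Put $y^*=\lfloor y/(n+1)\rfloor$. Dividing the inequality by $n+1$ and rounding down gives $\gamma+y^*(i)\ge y^*(j)$. Hence $(x,y^*)$ is an optimal pair for (P).

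Finally, the initial feasible flow is found, or shown not to exist, by running the same algorithm on the Phase I problem from the zero flow. This takes $O(n^3\log n)$ operations. ∎

## 4. A Variation: Perturbing All Edges at Once

Theorem 0.1 is now proved. The algorithm implemented in [2] differs from Figure 2.1, and for completeness we show that its count of maximum flows also has a brief proof.

That algorithm brings in the costs one digit at a time, in a base $k\ge2$. Let $x_0$ be the flow of an optimal pair for the digits seen so far. After the weights are multiplied by $k$ and the next digit is appended, the reduced costs $r_0$ are integral and satisfy $r_0\ge-(k-1)$ on all arcs residual for $x_0$.

The routine PERTURB then saturates every arc of negative reduced cost. This leaves *surpluses*, where $Ax>b$, and *deficits*, where $Ax<b$. (In [2] they are carried on auxiliary edges.) Two steps alternate until the imbalances vanish.

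1. Send a maximum flow from the surpluses to the deficits along residual arcs with $r=0$, each vertex sending or absorbing at most its imbalance.
2. If a surplus remains, subtract $1$ from the weights on the source side of a minimum cut. This set contains every surplus vertex and no deficit vertex, and no residual arc with $r=0$ leaves it.

Both steps preserve $r\ge0$ on residual arcs, and neither creates a surplus or a deficit.

**Proposition 4.1.** *Started from a feasible $x_0$ as above, this routine computes at most $(k-1)(n-1)+1$ maximum flows. In base two it computes at most $n$.*

*Proof.* Suppose step 2 has just been performed for the $q$-th time, with $q>(k-1)(n-1)$. Let $h(v)$ be the total decrease in the weight of $v$. Then $h=q$ at surplus vertices and $h=0$ at deficit vertices, and both kinds exist. So two consecutive values taken by $h$ differ by at least $k$. Let $T$ be the set of vertices above this gap.

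The set $T$ contains a surplus and no deficit, so $x$ sends more net flow into $T$ than $x_0$ does. Hence some arc $f=(i,j)$ leaving $T$ has greater capacity under $x$ than under $x_0$. Its opposite is then residual for $x_0$, which gives $r_0(f)\le k-1$. But $f$ is residual for $x$, and
$$r(f)=r_0(f)-h(i)+h(j)\le-1,$$
a contradiction. ∎

## 5. Relationship to Other Results

Spending one maximum flow on each vertex is Röck's idea [10], as described in [2, Section 7], and Section 2 is a streamlined form of it. Röck reoptimizes exactly after changing the rounded costs at each vertex. The strict inequality in (1.1) makes the intermediate problems unnecessary. Compared with [2], Section 2 also avoids the out-of-kilter method, the transformed network for each bit, and Lemma 4.1 of that paper.

Approximate optimality conditions such as (1.1) go back to Tardos [11] and Bertsekas [1]. Goldberg and Tarjan [8] halve the error in each phase, and obtain both the running time in Theorem 0.1(b) and a reduction to $O(n(\Lambda+\log n))$ blocking flows. Their phases give up feasibility. They bound the change in the weights by finding paths in the difference of two flows, and they use that bound to count the steps. Section 3 needs none of this, since each step cleans a vertex. Proposition 4.1 is a version of their bound with a cut in place of the path, using the gap argument familiar from push-relabel methods.

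The closest relative of Section 3 is the cancel-and-tighten algorithm of Goldberg and Tarjan [7]. It also keeps a feasible flow, cancels cycles of cheap arcs, and changes weights according to a topological order. Its cycles may lie anywhere in the graph, however. Its direct implementation takes $O(n^2m(\Lambda+\log n))$ operations, which misses $O(n^4\Lambda)$ for dense graphs and small $\Lambda$, and [7] uses dynamic trees to do better.

Our shift, and the use of clean vertices to measure progress, correspond to the cut-relabel operation and the count of improvable vertices in Goldberg's shortest path algorithm [6]. Lemma 3.1 is from [9]. Rounding weights after adding a suitable constant is a known device; compare Gabow and Tarjan [5].

The step that we have not found in earlier work is the choice of the *last* unclean vertex in Figure 3.1. It forces all new cheap cycles through a single vertex, so that one acyclic blocking flow does the work of a maximum flow or a general cancellation step.

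Far faster algorithms are now known for polynomially bounded integer data, including randomized ones running in almost-linear [3] and near-linear [12] time. They depend on continuous optimization and elaborate graph constructions, and their proofs are much longer.

## 6. Conclusions

The cost scaling bound follows from the fact that pushes and shifts never create a bad arc. With a maximum flow subroutine, this gives $n$ calls per bit. With the vertices taken in the order of Figure 3.1, it gives a better running time, and the complete proof consists of Section 1 and Section 3.
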